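# The universal theory of the well-founded fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carayol and Ésik showed that the parametric well-founded fixed point operation satisfies some identities of iteration theories and violates others. They asked for an algorithmic and an axiomatic description of its identities. We give both for a much larger class of laws. Terms may contain the bilattice connectives, and a law is any Boolean combination of inequalities between closed terms, possibly under quantified premises that compare two operators applied to variables. A law holds over all complete lattices iff it holds over all finite lattices, iff it follows from the axioms of bilattices with monotonic operators, the fixed point identity and two rules. Validity is NP-complete for identities with connectives, and $\Pi^p_2$-complete for laws without quantified premises. If arbitrary identities are allowed as premises, validity is $\Pi^1_1$-hard, even without connectives.

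## 1 Introduction

Approximation fixed point theory [6] assigns a well-founded fixed point to each monotonic operator on the bilattice of a complete lattice. The laws of this operation tell us which transformations of recursive definitions with negation are correct, whatever the meaning of their components.

For least fixed points, the valid identities are those of iteration theories [2]. Carayol and Ésik [3] tested these on the well-founded fixed point. They established the parameter, fixed point and permutation identities, a special pairing identity and the weak functorial implication. They refuted the composition, pairing and double dagger identities. They then asked whether validity of identities is decidable, and how it can be axiomatized.

In this paper we treat these questions in a richer language. We admit conjunction, disjunction, negation and the other bilattice connectives. We also admit arbitrary Boolean combinations of inequalities between closed terms, and quantified premises of the kind found in the weak functorial implication. For these laws, Theorem 3.1 gives a complete finite list of axiom schemes, the finite model property and decidability. It also gives the exact complexity when there are no quantified premises. The identities of [3] are the case with no connectives and no premises. Theorem 8.1 shows that some restriction on quantified premises is necessary, since without one there is no effective axiomatization.

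The closest earlier result is due to Santocanale [12]. He used games to solve the word problem for free $\mu$-lattices and to embed them in complete lattices. Sections 5 and 6 extend his method to monotonic operators and finite sets of hypotheses, and add a construction of finite countermodels. Further sources are credited where they are used.

## 2 Bilattices and laws

We write $\mu u.F(u)$ for the least $u$ with $F(u)\le u$, and $\nu u.F(u)$ for the greatest $u$ with $u\le F(u)$. When $F$ is monotonic and these elements exist, they are fixed points and depend monotonically on parameters.

Let $P_1,P_2$ be bounded lattices. The *bilattice* $B=P_1\times P_2$ carries the componentwise order $\le$, which is the precision order $\le_p$ of [3]. Its meet, join and bounds are $\otimes,\oplus,\bot,\top$. We put
$$x|y=(x_1,y_2),\qquad\text{and, when }P_1=P_2,\qquad \neg x=(x_2,x_1).$$
These six operations are the *connectives*. They define the operations of the truth order:
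$$x\wedge y=(x\otimes y)|(x\oplus y),\qquad x\vee y=(x\oplus y)|(x\otimes y),\qquad 0=\bot|\top,\qquad 1=\top|\bot.$$
We identify $B^m$ with $P_1^m\times P_2^m$ and apply connectives to tuples coordinatewise.

Suppose that $P_1,P_2$ are complete and $f=\langle f_1,f_2\rangle:B^{m+n}\to B^m$ is monotonic. The *well-founded fixed point* $f^\ddagger(z)$ is the least fixed point of the stable function
$$S(x_1,x_2)=\bigl(\mu u.f_1(u,x_2,z),\ \nu v.f_2(x_1,v,z)\bigr).$$
In the category $\mathbf{CL}$ of [3], a complete lattice $L$ stands for the bilattice $L\times L^d$, where $L^d$ is the dual of $L$, and the morphisms are the monotonic functions between these bilattices. Since $\nu$ in $L^d$ is $\mu$ in $L$, our definition agrees with the one given there. An order-reversing involution of $L$ identifies $L^d$ with $L$, and then $\neg$ is the usual negation.

*Terms* $t:n\to m$ are built from operator symbols $f:n\to1$ ($n\ge0$), connectives and projections by tupling, composition and dagger. The dagger of $t:m+n\to m$ is $t^\ddagger:n\to m$. Arities are written in unary. An *interpretation* assigns a monotonic function to each operator symbol.

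An *atom* is an inequality $s\le t$ between closed terms $0\to1$. A *flat inequality* is a universally quantified inequality
$$f(x_{i_1},\dots,x_{i_n})\le g(x_{j_1},\dots,x_{j_m}),$$
where $f,g$ are operator symbols and variables may be repeated.

**Definition 2.1.** A *law* is a sentence $\Gamma\Rightarrow\varphi$, where $\Gamma$ is a finite set of flat inequalities and $\varphi$ is a Boolean combination of atoms. It is *simple* if $\Gamma$ is empty, and *Horn* if $\varphi$ is an implication between conjunctions of atoms. A law *holds in* $\mathbf{CL}$ if it is true under every interpretation over $L\times L^d$, for every complete lattice $L$. If the law contains $\neg$, then $L$ is taken with an arbitrary order-reversing involution.

Universally quantified variables in front of $\varphi$ can be replaced by new constants. Thus simple laws express all universal sentences, and identities are simple Horn laws. Each instance of the weak functorial implication is a law, because its premises $f_i(x,\dots,x,y)=g(x,y)$ are pairs of flat inequalities.

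**Proposition 2.2.** *A simple law holds in $\mathbf{CL}$ iff it holds over $P\times P$ for all complete lattices $P$. The same is true with finite lattices on both sides.*

*Proof.* Take a counterexample over $P_1\times P_2$, where $P_1=P$ and $P_2$ is $P$ or $P^d$. If $P$ has one element, the two cases coincide. Otherwise form $Q$ from disjoint copies of $P$ and $P^d$ by identifying their least elements and identifying their greatest elements. Then $Q$ is a complete lattice with an order-reversing involution, and it is finite if $P$ is. Both $P_1$ and $P_2$ are closed in $Q$ under all suprema and infima.

Extend the operators to $Q\times Q$ by composing them with monotonic retractions $Q\to P_i$. Extremal fixed points are reached by transfinite iteration. Hence, by induction, every term keeps its values on $P_1\times P_2$. We obtain a counterexample over $Q\times Q\cong Q\times Q^d$, which is of both kinds. $\Box$

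**Remark 2.3.** The identities of [3] have several object variables. When these denote nontrivial lattices, the same gluing places all of them in one lattice, so sorts can be erased without changing validity. An object variable denoting the one-element lattice can be deleted beforehand. We therefore use one sort.

## 3 The axioms

Consider the first-order language with a function symbol for each component of each term. We take the equations stating that projections, tupling and composition have their usual meaning, and we add the following axioms.

**Bilattice axioms.** The operations $\otimes,\oplus,\bot,\top$ form a bounded lattice, every operator symbol is monotonic, and
$$x|x=x,\qquad (x|y)|(x'|y')=x|y',\qquad (x|y)\otimes(x'|y')=(x\otimes x')|(y\otimes y'),$$
$$\neg\neg x=x,\qquad \neg(x\otimes y)=\neg x\otimes\neg y,\qquad \neg(x|y)=(\neg y)|(\neg x).$$

In the next three schemes $t:m+n\to m$ is any term and $w$ abbreviates $t^\ddagger(z)$. We write $t^\circ(y,z)$ for the dagger, with respect to $x$, of $y|t(x,z)$.

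**Fixed point identity.**
$$t(w,z)=w.$$

**Minimality rule.**
$$w|y\le w|t(w|y,z)\ \Rightarrow\ w|y\le w.$$
Over $L\times L^d$, this says that $w_2$ lies, in the order of $L$, below every prefixed point of $t_2(w_1,-,z)$.

**Induction rule.**
$$t(y,z)|t^\circ(y,z)\le y\ \Rightarrow\ w\le y.$$

A law is *derivable* if it follows from these Horn axioms in first-order logic. A derivation may use connectives that do not occur in the law. Our main result is proved in Section 7.

**Theorem 3.1.** *The following are equivalent for every law.*

*(a) It holds in $\mathbf{CL}$.*

*(b) It holds in $\mathbf{CL}$ when only finite lattices are admitted.*

*(c) It is derivable.*

*These conditions are decidable. In the language with connectives, the problem is NP-complete for identities and for simple Horn laws, and $\Pi_2^p$-complete for simple laws.*

We first describe the models of the axioms. Put $\delta_1x=x|\neg x$ and $\delta_2x=(\neg x)|x$.

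**Proposition 3.2.** *Every interpretation over $P\times P$, with $P$ complete, satisfies the axioms. Conversely, the bilattice of any model is isomorphic to $P\times P$ for a bounded lattice $P$. In any model, all terms are monotonic and, with parameters suppressed,*
$$t^\ddagger=(w_1,N(w_1)),\quad\text{where}\quad N(u)=\nu v.t_2(u,v),\quad w_1=\mu u.t_1(u,N(u)).\tag{1}$$
*In particular, these extremal points exist.*

*Proof.* The first two schemes say precisely that $w_1=t_1(w)$ and $w_2=N(w_1)$. Applied to the term $y|t(x,z)$, they give $t^\circ(y)=(y_1,N(y_1))$.

Over a complete lattice these two schemes hold because $w$ is a fixed point of $S$. The premise of the induction rule then says that $t_1(y)\le y_1$ and $N(y_1)\le y_2$. This implies $S(y)\le y$, so $w\le y$.

In an arbitrary model, $\neg$ is a lattice automorphism, so $P=\{x:\neg x=x\}$ is a bounded sublattice. By the bilattice axioms, $(p,q)\mapsto p|q$ preserves meets and has the inverse $x\mapsto(\delta_1x,\delta_2x)$. It is therefore a lattice isomorphism from $P\times P$, and it preserves $|$ and $\neg$.

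We have seen that $N$ exists and that $w_1=t_1(w_1,N(w_1))$. If $t_1(p,N(p))\le p$, the induction rule with $y=(p,N(p))$ gives $w_1\le p$. This proves (1). Monotonicity follows from (1) by induction on terms. $\Box$

The product representation is a standard fact about interlaced bilattices [1]. Formula (1) is a form of Van Gelder's alternating fixed point [14].

Flat premises can be removed with the help of the connectives.

**Proposition 3.3.** *From a law $\Gamma\Rightarrow\varphi$ one can compute a simple law $\varphi^*$, containing $\neg$ only if $\varphi$ does, with the following properties. Over any fixed complete bilattice, one law holds under all interpretations iff the other does. If $\varphi^*$ is derivable, then so is $\Gamma\Rightarrow\varphi$.*

*Proof.* A *monomial* over a finite set $X$ of variables is the $\otimes$ of a subset of $X$, the empty one being $\top$. There are finitely many expressions $g(m_1,\dots,m_r)$ in which $g$ is an operator of the law and the $m_i$ are monomials over $X$. Let $\preceq_X$ be the least preorder on them that contains all instances of monotonicity and of $\Gamma$. These preorders are computable, and they are preserved when monomials are substituted for variables. For a tuple $z$ of distinct variables, put
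$$f^*(z)=\bigoplus\{e: e\preceq_z f(z)\}.$$
Let $\varphi^*$ result from $\varphi$ by replacing each $f$ with $f^*$.

If $\Gamma$ is true, then $f^*=f$, and so $\varphi^*$ and $\varphi$ have the same truth value. By (1), this also applies to arbitrary models of the axioms. It remains to show that the functions $f^*$ satisfy $\Gamma$ under every interpretation.

Consider a member $f(x_{i_1},\dots,x_{i_n})\le g(x_{j_1},\dots,x_{j_m})$ of $\Gamma$, with variables $X$. Every joinand $e$ of $f^*(x_{i_1},\dots,x_{i_n})$ satisfies $e\preceq_X g(x_{j_1},\dots,x_{j_m})$. Let $\sigma$ replace each $x\in X$ by $\bigotimes\{z_k:x_{j_k}=x\}$. Then $\sigma e\preceq_z g(z)$, so $\sigma e$ is a joinand of $g^*(z)$. Substituting $x_{j_k}$ for $z_k$ turns each $\sigma x$ into $x$ or $\top$. Hence $e\le g^*(x_{j_1},\dots,x_{j_m})$. $\Box$

## 4 Systems of equations

Let $\Sigma$ be a signature containing the *lattice symbols* $\sqcap,\sqcup$ in every finite arity, including $0$ and $1$. A *$\Sigma$-lattice* is a bounded lattice in which these symbols denote meet and join, and all other symbols denote monotonic operations.

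A *system* is a finite set of equations $x=e_x$, one for each of its variables. Each $e_x$ is a single symbol of $\Sigma$, called the *head* of $x$, applied to variables and parameters. The variables are divided into blocks of *levels* $1,\dots,k$, and each block has *type* $\mu$ or $\nu$.

The *solution* is defined by induction on $k$. First solve the lower blocks, treating the variables of level $k$ as parameters. Substituting this solution in the right sides of level $k$ gives the monotonic *block function* $F_k$. The variables of level $k$ receive the value $\mu F_k$ or $\nu F_k$, according to their type, and this determines the lower variables.

A $\Sigma$-lattice is a *Park lattice* if all systems have solutions for all values of the parameters. Complete $\Sigma$-lattices are Park lattices.

Each $n$-ary operator $f$ on $P\times P$ amounts to two monotonic operations $f_1,f_2:P^{2n}\to P$. In the next proposition, $\Sigma$ consists of these and the lattice symbols.

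**Proposition 4.1.** *Consider models $P\times P$ of the axioms.*

*(a) From a term one can construct in polynomial time a system with designated variables that computes the components of the term in every model.*

*(b) In every model, $P$ is a Park lattice. From a system one can construct in polynomial time a term that computes its solution on the diagonal $\{(p,p):p\in P\}\cong P$.*

*Proof.* (a) An operator, connective or projection needs one block of nonrecursive equations. For tupling, concatenate the systems. For $t\circ s$, put the blocks of $s$ above those of $t$, and use the designated variables of $s$ as the parameters of $t$.

Now suppose that $t(x,z)$ is computed by a system with parameters $x_1,x_2,z_1,z_2$ and designated tuples $o_1,o_2$. Add a $\nu$-block $x_2=o_2$, and above it a $\mu$-block $x_1=o_1$, using unary meets to copy values. By (1), the new system computes $t^\ddagger$ in $(x_1,x_2)$. Each subterm is translated once.

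(b) On the diagonal, $f_i(p,q)$ is given by $\delta_i f(p|q)$, and the lattice operations are given by connectives. Suppose that a term $t$ restricts on the diagonal to a function $G(x,z)$. By (1), the dagger of $t(\delta_1x,z)$ restricts to $\mu x.G(x,z)$, and the dagger of $t(\delta_2x,z)$ restricts to $\nu x.G(x,z)$.

Use induction on the number $k$ of blocks. Let $s(x,z)$ be the solution of the lower blocks, and apply the preceding observation to
$$(y,x)\mapsto\bigl(s(x,z),F_k(x,z)\bigr).$$
Its least prefixed point, or greatest postfixed point, is the required solution. By composition, the displayed function has a term containing the term for $s$ only once. The total size is therefore polynomial. $\Box$

## 5 Valid inequalities

In this section and the next, $\Sigma$ is arbitrary. Fix a system $E$ without parameters, with set of variables $V$, and a set $H\subseteq V\times V$ of *hypotheses*. A Park lattice *satisfies* a pair $(x,y)$ if $x\le y$ in its solution of $E$.

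We use the following rules to justify a pair $(x,y)$. The conditions refer to the equations of $x$ and $y$.

| Rule | Condition | Premises |
|---|---|---|
| L$\sqcup$ | $x=\sqcup(x_1,\dots,x_n)$ | all $(x_i,y)$ |
| L$\sqcap$ | $x=\sqcap(x_1,\dots,x_n)$ | one chosen $(x_i,y)$ |
| R$\sqcap$ | $y=\sqcap(y_1,\dots,y_n)$ | all $(x,y_i)$ |
| R$\sqcup$ | $y=\sqcup(y_1,\dots,y_n)$ | one chosen $(x,y_i)$ |
| Op | $x=g(x_1,\dots,x_n)$, $y=g(y_1,\dots,y_n)$, $g$ not a lattice symbol | all $(x_i,y_i)$ |
| Hyp | $(a,b)\in H$ | $(x,a)$ and $(b,y)$ |

There is a separate edge from the pair to each occurrence of a premise. The L rules *unfold* the left side, the R rules unfold the right side, and Op unfolds both. In Hyp, the edge to $(b,y)$ *resets* the left side, and the edge to $(x,a)$ resets the right side.

An infinite path is *good on the left* if the left side is reset finitely often and unfolded infinitely often, and the highest level unfolded infinitely often on the left has type $\mu$. Being *good on the right* is defined in the same way, with type $\nu$. A path is *good* if it is good on some side.

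A *certificate* for a pair is a set of pairs containing it, with one rule instance chosen for each member, such that the set is closed under premises and every infinite path is good.

**Proposition 5.1.** *Certificates can be recognized in polynomial time.*

*Proof.* For each strongly connected component with an edge, test a path that traverses all its edges infinitely often. If this path is not good, reject. Otherwise it is good, say on the left with highest level $k$. Then every path in the component that unfolds level $k$ on the left infinitely often is good. Delete the pairs of the component at which this level is unfolded on the left, and repeat on what remains. $\Box$

**Proposition 5.2.** *A Park lattice that satisfies $H$ satisfies every pair in a certificate.*

*Proof.* Call a valuation $\rho$ of $V$ *$k$-solved* if on the levels up to $k$ it is the solution of these blocks, with the higher variables valued by $\rho$. It then satisfies the equations of these blocks and is $j$-solved for all $j\le k$.

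Given two valuations $\rho,\tau$, call $(x,y)$ *true* if $\rho(x)\le\tau(y)$. Say that $(\rho,\tau)$ *suits* a subset $X$ of the certificate if the following hold.

1. If level $k$ is unfolded on the left at a pair of $X$, then $\rho$ is $k$-solved. The same holds for the right side and $\tau$.
2. If a pair of $X$ uses a rule other than Hyp, its premises outside $X$ are true.
3. If $(x,y)\in X$ uses Hyp with $(a,b)$, then $\alpha\le\beta$, where
$$\alpha=\begin{cases}\tau(a)&\text{if }(x,a)\in X\\ \rho(x)&\text{otherwise,}\end{cases}\qquad
\beta=\begin{cases}\rho(b)&\text{if }(b,y)\in X\\ \tau(y)&\text{otherwise.}\end{cases}$$

Conditions 2 and 3 pass from $X$ to a subset $Y$ whenever all premises of pairs of $Y$ that lie in $X\setminus Y$ are true. Indeed, $\alpha$ can then only decrease, and $\beta$ can only increase.

If $\theta$ is the solution of $E$, then $(\theta,\theta)$ suits the whole certificate. It is thus enough to prove, by induction on $|X|$, that all pairs of $X$ are true whenever $(\rho,\tau)$ suits $X$. The empty case is trivial.

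If $X$ is not strongly connected, it has a nonempty proper subset $Y$ with no edge to $X\setminus Y$. Apply the induction hypothesis first to $Y$ and then to $X\setminus Y$. If $X$ is a single pair without a loop, its truth follows directly from conditions 1–3.

In the remaining case, some path in $X$ traverses all edges of $X$ infinitely often. By symmetry, assume that it is good on the left. Then no edge within $X$ resets the left side, and the highest level $k$ unfolded on the left in $X$ has type $\mu$. Let $Z\ne\emptyset$ be the set of pairs of $X$ at which level $k$ is unfolded on the left. For $x$ of level $k$, let $m(x)$ be the meet of $\rho(x)$ and all $\tau(y)$ with $(x,y)\in Z$. Let $\rho'$ be the $(k-1)$-solved valuation that equals $m$ on level $k$ and $\rho$ above it. By monotonicity, $\rho'\le\rho$.

The pair $(\rho',\tau)$ still satisfies conditions 2 and 3 for $X$. For condition 3, note that $\beta$ is always $\tau(y)$, because there is no left reset within $X$. Moreover, $(\rho',\tau)$ makes $Z$ true and satisfies condition 1 for $X\setminus Z$. So it suits $X\setminus Z$, and by induction it makes all of $X$ true.

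Let $(x,y)\in Z$. All its premises are now true under $(\rho',\tau)$, so $e_x(\rho')\le\tau(y)$. For Op this uses $\tau(y)=e_y(\tau)$, which holds by condition 1. Also $e_x(\rho')\le e_x(\rho)=\rho(x)$ for every $x$ of level $k$. Hence $m$ is a prefixed point of $F_k$. Since $\rho$ is $k$-solved, $\rho\le m$ on level $k$. Thus $\rho'=\rho$, and $X$ is true under $(\rho,\tau)$. $\Box$

**Remark 5.3.** Without Op and Hyp, these rules and the condition on paths are essentially Santocanale's game [12]. Cuts restricted to the terms of a presentation are familiar from the word problem for lattices [5].

## 6 Inequalities that fail

We now show that a pair without a certificate fails in a complete $\Sigma$-lattice satisfying $H$, and then in a finite one.

A *tree* is a finite or infinite $\Sigma$-term in which every infinite branch is marked $\mu$ or $\nu$. Subtrees inherit the marks. In a substitution, a branch that enters a substituted tree takes its mark from that tree, and other branches keep their marks. A variable of a system unfolds to a tree. Each infinite branch of it is marked by the type of the highest level that the branch visits infinitely often.

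Let $T$ be the set of trees without parameters that have finitely many distinct subtrees. It contains the unfoldings of the variables of $E$, and we regard $H$ as a set of pairs of such trees.

The rules of Section 5 apply to pairs of trees. A path is now good on the left if, after finitely many resets, its left side descends along an infinite branch marked $\mu$. On the right the mark must be $\nu$. A *proof* is a possibly infinite derivation tree all of whose infinite paths are good. Write $s\sqsubseteq t$ if $(s,t)$ has a proof.

**Proposition 6.1.** *The relation $\sqsubseteq$ is a preorder on $T$ containing $H$. Its quotient is a $\Sigma$-lattice.*

*Proof.* To prove $(s,s)$, use Op, or L$\sqcup$ followed by R$\sqcup$, or R$\sqcap$ followed by L$\sqcap$, always returning to pairs of equal trees. On an infinite path both sides follow the same branch, so the path is good on one side.

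For transitivity, take proofs of $(s,t)$ and $(t,u)$. We build a proof of $(s,u)$ while keeping a current node in each of them. The labels of these nodes always share their middle tree.

1. If the first node uses an L rule or Hyp, apply that rule and move the first node to the corresponding premise. For the premise $(s,a)$ of Hyp, just copy the given subproof.
2. Otherwise, if the second node uses an R rule or Hyp, proceed symmetrically, copying the subproof of $(b,u)$.
3. Otherwise both rules unfold $t$. If both are Op, apply Op and move both nodes. If not, the head of $t$ is a lattice symbol. One rule chooses an argument of $t$, and the other has a premise for every argument. Move both nodes to the chosen argument, without applying a rule.

An infinite sequence of moves traces a path in each given proof, and at least one of these is infinite. The middle tree is never reset. If it is unfolded infinitely often, both paths are infinite, and the branch it follows has only one mark. So in every case one path is infinite and is not good on its middle side. That path is good on its outer side. Consequently the sequence applies infinitely many rules, and the path it produces is good. The construction therefore yields a proof.

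The L and R rules show that $\sqcap$ and $\sqcup$ are meet and join. Op gives monotonicity. Hyp and reflexivity give $a\sqsubseteq b$ for $(a,b)\in H$. $\Box$

Let $K$ be the Dedekind–MacNeille completion of this quotient, and write $[s]$ for the image of $s$ in $K$. The embedding preserves finite meets and joins, and every element of $K$ is an infimum of elements $[s]$. Extend each other operation by
$$g(p_1,\dots,p_n)=\sup\{[g(s_1,\dots,s_n)]:[s_i]\le p_i\text{ for all }i\}.$$

**Proposition 6.2.** *Take any system and a tuple $c$ of trees in $T$ for its parameters. Let $t_x$ be the unfolding of $x$ with $c$ substituted. Then the solution in $K$ at $[c]$ is $x\mapsto[t_x]$.*

*Proof.* Use induction on the number of blocks. Let $Y$ be the highest block. We treat type $\mu$; the other case is dual.

For $y\in Y$, obtain a tree $G_y$ from $e_y$ by replacing the lower variables with their unfoldings in the system of lower blocks, and then substituting $c$. The variables of $Y$ remain as leaves, and the root of $G_y$ is not such a leaf. By induction, the block function $F$ of $Y$ satisfies $F([a])=[G(a)]$ for all $a\in T^Y$.

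The tuple $t=(t_y)_{y\in Y}$ satisfies $t=G(t)$. The trees of the lower variables arise by substituting $t$ and $c$ in their lower unfoldings. So it suffices to prove $[t]\le\mu F$.

Let $a^0$ be the tuple of empty joins, and let $a^{n+1}=G(a^n)$. Then $[a^n]=F^n(\bot)$ increases with $n$ and stays below $\mu F$. Since every element of $K$ is an infimum of classes of trees, it suffices to show that
$$a^n_x\sqsubseteq u\text{ for all }n\quad\text{implies}\quad t_x\sqsubseteq u.$$

Let $R$ be the finite set of subtrees of $u$ and of the trees in $H$. If the right side at the root of a proof belongs to $R$, then so do all its right sides. The finite sets
$$U_n=\{(y,r)\in Y\times R:a^n_y\sqsubseteq r\}$$
decrease and contain $(x,u)$. Choose $n$ with $U_n=U_{n+1}$. For each $(y,r)\in U_n$, fix a proof $\Pi_{y,r}$ of $(G_y(a^n),r)$.

We prove $(t_y,r)=(G_y(t),r)$ by imitating $\Pi_{y,r}$, keeping track of the position of the left side in $G_y$. If the left side is reset, copy the remaining subproof. Suppose instead that it reaches a leaf $z\in Y$ while the right side is $r'$. The imitated node proves $(a^n_z,r')$, so $(z,r')\in U_n$. We have to prove $(t_z,r')$, and we restart with $\Pi_{z,r'}$. The left side is unfolded between any two restarts.

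A path with infinitely many restarts never resets the left side and passes through $Y$ infinitely often. It is therefore good on the left. Any other infinite path eventually imitates a path of a single $\Pi_{y,r}$, with the same right sides. Its left side is either reset, after which the two paths agree, or stays within $G_y$, where the marks agree. So this path is also good. $\Box$

We use the following theorem on games [8]. Suppose that a player's winning condition on a finite graph is a *Rabin condition*, that is, a finite disjunction of conditions of the form "one given set is visited finitely often and another infinitely often". If she wins from a position, then she wins from it by a strategy that depends only on the current position.

**Proposition 6.3.** *The lattice $K$ satisfies $H$, and every pair in $V\times V$ that it satisfies has a certificate.*

*Proof.* By Propositions 6.1 and 6.2, $K$ satisfies $H$, and it satisfies $(x,y)$ iff $t_x\sqsubseteq t_y$.

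Consider the game on $V\times V$ in which Prover chooses a rule instance and her opponent chooses an edge to a premise. A player who cannot move loses, and Prover wins the good infinite plays. A proof of $(t_x,t_y)$ gives her a winning strategy from $(x,y)$.

After subdividing the edges, goodness is a Rabin condition. For each level $k$ of type $\mu$, one disjunct says that level $k$ is unfolded on the left infinitely often, while left resets and left unfoldings of higher levels occur finitely often. There are symmetric disjuncts for the right side. So Prover has a positional winning strategy, and the pairs reachable under it form a certificate. $\Box$

**Proposition 6.4.** *For every complete $\Sigma$-lattice $P$ there is a finite $\Sigma$-lattice, which is a subposet of $P$, in which $E$ has the same solution.*

*Proof.* We first obtain a lattice with no infinite ascending chain. The *approximants* of a $\nu$-block are the transfinite iterates of its block function from $\top$, with infima at limits. Fix an ordinal $\kappa$ by which all such iterations in $P$ have stabilized.

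Let $\alpha$ assign an ordinal $\alpha_j\le\kappa$ to each level $j$ of type $\nu$. Define a valuation $\theta^\alpha$ from the highest level downwards. With the higher values as parameters, a $\mu$-block receives the least fixed point of its block function, and a $\nu$-block of level $j$ receives its $\alpha_j$-th approximant. Then $\theta^\alpha$ is antitone in $\alpha$ for the componentwise order. Put
$$G=\{\theta^\alpha(x):x\in V,\ \alpha\text{ as above}\}.$$
Every infinite sequence of ordinal tuples of a fixed finite length has an infinite weakly increasing subsequence. Since $V$ is finite, every infinite sequence in $G$ has an infinite weakly decreasing subsequence.

Let $Q$ be the set of infima of subsets of $G$. It is a complete lattice with the infima of $P$. Suppose that $q_0<q_1<\cdots$ in $Q$. Choose $g_i\in G$ with $q_i\le g_i$ and $q_{i+1}\not\le g_i$. For some $i<j$ we have $g_j\le g_i$, and then $q_{i+1}\le q_j\le g_j\le g_i$, a contradiction. So $Q$ has no infinite ascending chain.

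Let $c(p)$ be the least element of $Q$ above $p$, and interpret each symbol $g$ in $Q$ by $c\circ g$. This gives the lattice symbols their correct meaning. Let $s^P_j$ and $s^Q_j$ be the solution functions of the lowest $j$ blocks. We prove by induction on $j$ that

1. $s_j^P(p)\le s_j^Q(p)$ for all parameter tuples $p$ in $Q$;
2. equality holds if $p$ is the restriction of some $\theta^\alpha$ to the levels above $j$.

The case $j=0$ is empty. Let $F^P,F^Q$ be the block functions of level $j$ at $p$. By induction, $F^P\le F^Q$ on tuples from $Q$. For type $\mu$, it follows that $\mu F^Q$ is a prefixed point of $F^P$. For type $\nu$, each approximant of $F^Q$ lies above the corresponding approximant of $F^P$, because infima agree. This proves claim 1 on level $j$. On lower levels it follows by induction and monotonicity.

For claim 2, let $a$ be $\mu F^P$ if the type is $\mu$, and any approximant of $F^P$ if the type is $\nu$. Both $a$ and $F^P(a)$ have their entries in $G$, and $(a,p)$ is a restriction of some $\theta^{\alpha'}$. By induction,
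$$F^Q(a)=c(F^P(a))=F^P(a).$$
For type $\mu$, this and claim 1 give $\mu F^Q=\mu F^P$. For type $\nu$, the two sequences of approximants coincide. The lower levels again follow by induction. At the highest level, claim 2 says that $E$ has the same solution in $P$ and $Q$.

Now apply the dual construction to $Q$. It gives a set $G'\subseteq Q$ in which every infinite sequence has an infinite weakly increasing subsequence. As $Q$ has no infinite ascending chain, $G'$ is finite. The suprema in $Q$ of the subsets of $G'$ form the required lattice. $\Box$

**Corollary 6.5.** *A pair with a certificate is satisfied in every Park lattice satisfying $H$. A pair without one fails in some finite $\Sigma$-lattice satisfying $H$.*

**Remark 6.6.** The composition of proofs follows [12], and the passage to the completion through finite approximants follows [12, 13]. Kozen [9] used well-quasi-ordering of ordinal annotations to obtain finite Kripke models for the modal $\mu$-calculus. Proposition 6.4 combines this idea with the classical closure construction for lattices [11], applied once in each direction.

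## 7 Completeness and complexity

*Proof of Theorem 3.1.* **Simple laws.** Let $\varphi$ be a simple law. By Proposition 4.1(a), we can translate all its terms into one system $E$ of polynomial size. Each atom becomes two pairs of variables, one for each component. Consider the following condition.

> (C) For every truth assignment to the atoms that falsifies $\varphi$, some false atom has certificates for both of its pairs, where $H$ consists of the pairs of the true atoms.

Suppose that (C) holds. A model of the axioms falsifying $\varphi$ would give such an assignment, contradicting Propositions 4.1(b) and 5.2. So $\varphi$ is derivable. By Propositions 3.2 and 2.2, (c) implies (a), and clearly (a) implies (b).

Suppose that (C) fails for some assignment. For each false atom, Corollary 6.5 provides a finite $\Sigma$-lattice that satisfies $H$ and refutes that atom. Let $P$ be their product, which has one element if there is no false atom. Solutions in a product are computed coordinatewise. So the interpretation over $P\times P$ realizes the assignment and falsifies $\varphi$. By Proposition 2.2, (b) fails.

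Thus (a), (b), (c) and (C) are equivalent. Certificates have polynomial size, so by Proposition 5.1 condition (C) is in $\Pi^p_2$. For a simple Horn law we only have to guess certificates for the conclusion from the premises, which places the problem in NP.

**General laws.** By Proposition 3.3, each of (a) and (b) holds for $\Gamma\Rightarrow\varphi$ iff it holds for $\varphi^*$. In that case $\varphi^*$ is derivable, and hence so is $\Gamma\Rightarrow\varphi$. Conversely, if $\Gamma\Rightarrow\varphi$ is derivable, it holds over $P\times P$ for every complete $P$. Then so does $\varphi^*$, which gives (a). Decidability follows because $\varphi^*$ is computable.

**NP-hardness.** Any monotonic operation on $P$ has the form $p\mapsto f_1(p,p)$ for a suitable operator $f$, and $s\le t$ is the identity $s\oplus t=t$. By Propositions 4.1(b) and 2.2, it is therefore enough to prove hardness for the validity of a pair in all complete $\Sigma$-lattices.

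Let $C_1,\dots,C_r$ be clauses in propositional variables $p_1,\dots,p_n$. Take an $r$-ary symbol $f$, a unary symbol $g_\ell$ for each literal $\ell$, and the equations
$$\begin{aligned}
s&=f(c_1,\dots,c_r),& c_j&=\sqcap(d_\ell:\ell\in C_j),& d_\ell&=g_\ell(s),\\
s'&=f(c'_1,\dots,c'_r),& c'_j&=\sqcup(d'_\ell:\ell\in C_j),& d'_\ell&=g_\ell(s').
\end{aligned}$$
The lowest block, of either type, consists of $s,s'$ and all $c_j,c_j'$. Above it we place, for $i=1,\dots,n$ in turn, four singleton blocks in the increasing order
$$d_{p_i}\ (\mu),\qquad d_{\bar p_i}\ (\nu),\qquad d'_{\bar p_i}\ (\nu),\qquad d'_{p_i}\ (\mu).$$

Let $H$ be empty. A certificate must use Op at $(s,s')$. From $(c_j,c'_j)$ it proceeds in two steps to a pair $(d_\ell,d'_{\ell'})$ with $\ell,\ell'\in C_j$. Only Op can apply there, so $\ell=\ell'$, and we return to $(s,s')$. Thus a certificate selects one literal in each clause.

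On an infinite path, let $i$ be the greatest index of a literal visited infinitely often. The path is good on the left iff $\bar p_i$ is visited finitely often, and good on the right iff $p_i$ is visited finitely often. If complementary literals are selected, the path alternating between their clauses is not good. Conversely, selecting literals made true by one assignment makes all paths good. Hence $(s,s')$ has a certificate iff the clauses are satisfiable.

**$\Pi^p_2$-hardness.** Let the clauses also contain universally quantified variables $q_1,\dots,q_m$, the $p_i$ being existentially quantified after them. For each literal $\ell$ of a variable $q_i$, let the right sides of $d_\ell$ and $d'_\ell$ be distinct new constants. Consider the simple law corresponding to
$$\bigl(\text{for each }i,\ d_{q_i}\le d'_{q_i}\text{ or }d_{\bar q_i}\le d'_{\bar q_i}\bigr)\ \Rightarrow\ s\le s'.$$
It is valid iff, for each assignment to the $q_i$, the hypotheses $(d_\ell,d'_\ell)$ for the true literals entail $(s,s')$.

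Fix such an assignment, and delete the satisfied clauses and the false literals. If the remaining clauses are satisfiable, we obtain a certificate as before, using Hyp and Op for the satisfied clauses. If they are not, take a countermodel for the system of the remaining clauses. Let $f$ ignore the arguments of the satisfied clauses. Give $(d_\ell,d'_\ell)$ the value $(\top,\top)$ for true literals of the $q_i$, and $(\top,\bot)$ for false ones. Then the hypotheses hold and $s\le s'$ fails. So the law is valid iff the quantified formula is true. $\Box$

**Remark 7.1.** The choice of levels in the reduction comes from the proof by Chatterjee, Henzinger and Piterman [4] that games with a disjunction of two parity conditions are NP-hard.

## 8 Arbitrary premises

A *quasi-identity* states that finitely many identities imply another one, each identity having its own universally quantified variables.

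**Theorem 8.1.** *The set of quasi-identities without connectives that hold in $\mathbf{CL}$ is $\Pi^1_1$-hard. In particular, it is not recursively enumerable.*

*Proof.* We first define the connectives by premises. Take binary symbols $i,j$ and a unary symbol $n$. Put $o=\mathrm{id}^\ddagger$, whose value is $\bot|\top$, and $e=n(o)$. Require that $n(n(x))=x$, and that $i,j$ be the meet and join of a lattice with least element $o$ and greatest element $e$.

Suppose that these premises hold over $L\times L^d$, and let $u=o\otimes e$. By monotonicity,
$$j(\bot,u)\le j(\bot,o)=\bot,\qquad i(\bot,u)\le i(\bot,e)=\bot.$$
Two elements of a lattice with equal meet and join are equal, so $u=\bot$. Dually $o\oplus e=\top$, and thus $e=\top|\bot$.

Now $n$ is an involutive order automorphism exchanging $o$ and $e$. It therefore exchanges the ideals below them, which are the two factors. Identifying the factors by $n$, the bilattice becomes $P\times P$ with $P$ complete, and $n$ becomes $\neg$. It follows that $n^\ddagger=\bot$.

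A monotonic idempotent binary operation with two-sided unit $\bot$ must be $\oplus$. So further premises define $\oplus$, then $\top$ as its absorbing element, and then $\otimes$ dually. Finally, $x|y=(x\otimes e)\oplus(y\otimes o)$. Conversely, if $L$ has an order-reversing involution, all these premises can be satisfied, with $i,j,n$ interpreted as $\wedge,\vee,\neg$.

By Proposition 4.1(b), and replacing each variable $x$ by $\delta_1x$, we can now write arbitrary universally quantified inequalities about $P$, with monotonic operations and least fixed points.

Harel [7] proved that the following problem is $\Sigma^1_1$-complete: given a finite set $D$ of tiles and $d_0\in D$, is there a tiling of $\mathbb N\times\mathbb N$ in which $d_0$ occurs infinitely often in the first row? Take unary operations $h,h',v$ and constants $r,r'$ and $c_d$ ($d\in D$), with the following premises.

1. $P$ is distributive. The operations $h,v$ commute and preserve finite meets and joins, including the empty ones. Also $h(h'(x))\le x\le h'(h(x))$.
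2. The $c_d$ are pairwise disjoint and have join $\top$.
3. $c_d\sqcap h(c_{d'})=\bot$ if $d'$ may not stand to the right of $d$, and $c_d\sqcap v(c_{d'})=\bot$ if $d'$ may not stand above $d$.
4. $r'$ is a complement of $r$, and $r\le h(r)$, and $r\le\mu x.(c_{d_0}\sqcup h(x))$.

The conclusion is $r=\bot$.

A recurrent tiling gives a counterexample in the power set of $\mathbb N\times\mathbb N$, which has an order-reversing involution. Let $c_d$ be the set of cells with tile $d$, and let $r$ be the first row. Let $h,v$ be inverse image under the two shifts, and let $h'$ be the right adjoint of $h$.

Conversely, suppose that the premises hold and $r\ne\bot$. Put $c_d^{k,l}=h^kv^l(c_d)$. These elements and $r$ belong to the Boolean algebra of complemented elements of $P$. Since $h$ has a right adjoint, it preserves all suprema. So premise 4 gives, for every $m$,
$$r\le h^m(r)\le\sup_{k\ge m}c_{d_0}^{k,0}.$$
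Let $b\le r$ be complemented and different from $\bot$. For each cell $(k,l)$ there is a tile $d$ with $b\sqcap c_d^{k,l}\ne\bot$. For each $m$ there is $k\ge m$ with $b\sqcap c_{d_0}^{k,0}\ne\bot$, since otherwise $r$ would lie below the complement of $b$.

Starting from $r$, meet these countably many requirements in turn, as in the Rasiowa–Sikorski lemma. This gives a descending sequence of elements different from $\bot$. Place $d$ at $(k,l)$ if some member of the sequence lies below $c_d^{k,l}$. By premises 1–3 this is a tiling, and by construction it is recurrent.

So the quasi-identity holds in $\mathbf{CL}$ iff there is no recurrent tiling. $\Box$

**Remark 8.2.** Kozen [10] proved an analogous lower bound for the Horn theory of $*$-continuous Kleene algebras.

## 9 Conclusion

Over the axioms of bilattices with monotonic operators, one identity and two rules account for all universal properties of the well-founded fixed point, also under flat premises. These properties are decidable, and every failure occurs over a finite lattice. With unrestricted premises, no effective axiomatization exists.

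Two questions remain. Proposition 6.4 gives no explicit bound on the size of a finite countermodel, and it would be useful to have one. Also, our countermodels need not be distributive. Over power set lattices further laws with connectives hold, and we have not determined whether adding distributivity to the axioms yields all of them.

## References

[1] A. Avron. The structure of interlaced bilattices. *Math. Structures Comput. Sci.* 6 (1996), 287–299.

[2] S. L. Bloom and Z. Ésik. *Iteration Theories*. Springer, 1993.

[3] A. Carayol and Z. Ésik. An analysis of the equational properties of the well-founded fixed point. arXiv:1511.09423, 2015.

[4] K. Chatterjee, T. A. Henzinger and N. Piterman. Generalized parity games. *FoSSaCS 2007*, LNCS 4423, 153–167.

[5] S. S. Cosmadakis. The word and generator problems for lattices. *Inform. and Comput.* 77 (1988), 192–217.

[6] M. Denecker, V. Marek and M. Truszczyński. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*, Kluwer, 2000, 127–144.

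[7] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33 (1986), 224–248.

[8] N. Klarlund. Progress measures, immediate determinacy, and a subset construction for tree automata. *Ann. Pure Appl. Logic* 69 (1994), 243–268.

[9] D. Kozen. A finite model theorem for the propositional $\mu$-calculus. *Studia Logica* 47 (1988), 233–241.

[10] D. Kozen. On the complexity of reasoning in Kleene algebra. *Inform. and Comput.* 179 (2002), 152–162.

[11] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symbolic Logic* 8 (1943), 61–76.

[12] L. Santocanale. Free $\mu$-lattices. *J. Pure Appl. Algebra* 168 (2002), 227–264.

[13] L. Santocanale. Completions of $\mu$-algebras. *Ann. Pure Appl. Logic* 154 (2008), 27–50.

[14] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. System Sci.* 47 (1993), 185–221.
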